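# Fair PCA for Any Number of Groups: Eigenvector Structure and a Cubic-Time Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair PCA (FPCA) seeks an $r$-dimensional subspace of $\mathbb R^n$ that minimizes the largest reconstruction loss among $k$ groups. For $k=2$, Shen, Davis, Lu and Bai (2025) showed that the solution is spanned by the $r$ lowest eigenvectors of a weighted loss matrix, and derived a solver whose cost is cubic in $n$. We extend both conclusions to every $k$, although the convexity behind them fails for $k\ge3$. Some optimal subspace is spanned by eigenvectors in positions $j_1<\dots<j_r$ with $\sum_a(j_a-a)\le k-2$, and this bound is sharp. A solution of rank exactly $r$ and relative error $\varepsilon$ can be computed from $m$ samples in $O(mn^2)+k^{O(k^2)}\varepsilon^{-O(k)}n^3$ expected arithmetic operations. The cost bound does not depend on the rank, on eigenvalue gaps, or on the conditioning of the data.

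## 1 Introduction

**Fair dimensionality reduction.** A subspace that fits a dataset well on average may fit some of its subgroups poorly. The FPCA model of Samadi et al. (2018) charges each group for the error it suffers beyond that of its own best subspace, and minimizes the largest charge.

**Two groups and more.** For two groups, the semidefinite relaxation is exact (Tantipongpipat et al., 2019). Shen et al. (2025, Theorem 4.1) used the convexity of a joint numerical range to turn this case into a univariate eigenvalue optimization. They suggested that three groups can be treated alike, and left four or more groups open.

For general $k$, one line of work gives conditions under which convexity survives. Xu et al. (2026) obtain an eigenvector solution of a regularized model when there is an eigenvalue gap at a dual optimum. Chandrasekaran et al. (2025) derive hidden convexity when an optimizer of the Lagrangian can be chosen continuously in the multipliers.

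A second line treats all inputs, at a price. Tantipongpipat et al. (2019) use either $O(\sqrt k)$ extra dimensions or, for an exact solution, time $n^{O(k+r^2)}$. For the reconstruction error objective, Song et al. (2024) obtain a $(1+\varepsilon)$-approximation whose cost contains a factor $2^{\operatorname{poly}(k,r,1/\varepsilon)}$.

**Contributions.** Our results hold for all data and all ranks.

- We characterize an optimal solution for $k$ groups by eigenvectors whose positions exceed $1,\dots,r$ by at most $k-2$ in total (Theorem 3.1). The case $k=2$ is the theorem of Shen et al. The bound is attained for every $k$ (Theorem 3.2).
- We show that low eigenvectors sampled at $k$ neighboring weights span a space containing a nearly optimal solution, with no gap assumption (Theorem 3.3).
- We compute a $(1+\varepsilon)$-approximation in $O(mn^2)+k^{O(k^2)}\varepsilon^{-O(k)}n^3$ expected operations (Theorem 4.1). For fixed $k$ and $\varepsilon$, this is a constant multiple of the cost of dense PCA, even when $r$ is proportional to $n$. A bound of the form $f(k)\operatorname{poly}(\text{input length},\log(1/\varepsilon))$ would imply FPT = W[1] (Theorem 5.1).

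**Organization.** Section 2 sets up the model. Section 3 proves the structural results, and Section 4 develops the algorithm. Section 5 discusses the dependence on the tolerance, and Section 6 concludes.

**Notations.** $\mathbb G(r,n)$ is the set of orthogonal projectors of rank $r$ on $\mathbb R^n$. We identify a projector with its range. Eigenvalues $\lambda_j$ and orthonormal eigenvectors $u_j$ are listed in nondecreasing order, and $E_j=\operatorname{span}(u_1,\dots,u_j)$. Constants in $O(\cdot)$ are absolute.

The probability simplex in $\mathbb R^k$ is $\Delta$. For $0<h\le1$, let $T_h$ consist of its points whose coordinates are multiples of $1/\lceil k/h\rceil$. These are the vertices of the standard (Kuhn) triangulation of $\Delta$. It has at most $(2k/h)^{k-1}$ vertices and at most that many maximal simplices, each of $\ell_1$-diameter at most $h$.

## 2 Fair PCA with $k$ groups

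Let $k\ge2$ and $1\le r<n$. Group $i$ has data $M_i\in\mathbb R^{m_i\times n}$ and covariance $C_i=M_i^TM_i/m_i$, and $m=\sum_i m_i$. Let $\tau_i$ be the sum of the $r$ largest eigenvalues of $C_i$. The reconstruction loss of the group under $P\in\mathbb G(r,n)$ is
$$\ell_i(P)=\tau_i-\operatorname{Tr}(C_iP)=\operatorname{Tr}(H_iP),\qquad H_i=\frac{\tau_i}{r}I-C_i .$$
The FPCA problem is
$$\mathrm{OPT}=\min_{P\in\mathbb G(r,n)}\ \max_i\ \ell_i(P).\tag{2.1}$$
Each loss has minimum zero. Conversely, every function $\operatorname{Tr}(HP)$ with minimum zero is a reconstruction loss: take data with covariance $cI-H$ for large $c$. Additive constants can always be absorbed into $H$, since $\operatorname{Tr}P=r$.

For $t\in\Delta$, put
$$H(t)=\sum_i t_iH_i,\qquad \ell_t=\sum_it_i\ell_i,\qquad \phi(t)=\min_P\ell_t(P)=\sum_{j\le r}\lambda_j(H(t)).$$
Always $\max_t\phi(t)\le\mathrm{OPT}$. The theorem of Shen et al. gives equality for $k=2$. It follows that in this case every solution is a lowest eigenspace of $H(t_*)$, where $t_*$ maximizes $\phi$.

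## 3 Fair PCA and its eigenvector structure

### 3.1 Eigenvector characterization

The *excess* of an index set $J=\{j_1<\dots<j_r\}$ is
$$e(J)=\sum_{a=1}^r(j_a-a)=\#\{(i,j): i\notin J,\ j\in J,\ i<j\}.$$

**Theorem 3.1.** *Let $H_1,\dots,H_k$ be arbitrary real symmetric matrices, $k\ge2$. There exist $t\in\Delta$, an ordered eigenbasis of $H(t)$, and an index set $J$ with $e(J)\le k-2$ such that*
$$P_J=\sum_{j\in J}u_ju_j^T\ \text{ solves (2.1)},\qquad \mathrm{OPT}=\sum_{j\in J}\lambda_j(H(t)).\tag{3.1}$$

*Proof.* For $\beta>0$, let $g(y)=\beta^{-1}\log\sum_ie^{\beta y_i}$, and write $\ell=(\ell_1,\dots,\ell_k)$. Let $P$ minimize $g\circ\ell$, and set $t=\nabla g(\ell(P))\in\Delta$. Then $P$ is a critical point of $\ell_t$, so it commutes with $H(t)$. Choose an ordered eigenbasis with $P=P_J$, placing the vectors of $P$ first within each eigenspace. Thus
$$\lambda_i<\lambda_j\quad\text{whenever } i\notin J,\ j\in J,\ i<j.\tag{3.2}$$
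Suppose that $e=e(J)\ge k-1$. We will find a projector with a smaller value of $g\circ\ell$.

Consider the Schubert variety
$$X=\{Q\in\mathbb G(r,n):\dim(Q\cap E_{j_a})\ge a\text{ for all }a\}.$$
We use two classical facts (Milnor and Stasheff, 1974, §§6–7). First, $X$ is a compact cell complex of dimension $e$ with one top cell. That cell consists of the subspaces with bases
$$u_j+\sum_{i<j,\ i\notin J}z_{ij}u_i\quad(j\in J),\qquad z\in\mathbb R^e.$$
Second, the top cell is a cycle modulo 2. Hence $H_e(X;\mathbb Z_2)\to H_e(X,X\setminus\{P\};\mathbb Z_2)\cong\mathbb Z_2$ is onto.

On the top cell,
$$\ell_t=\ell_t(P)-\sum(\lambda_j-\lambda_i)z_{ij}^2+o(\|z\|^2),$$
so the Hessian of $\ell_t$ at $z=0$ is negative definite by (3.2). Define
$$F=(\ell_1-\ell_k,\dots,\ell_{k-1}-\ell_k):X\to\mathbb R^{k-1}.$$
Along a direction in $\ker dF(P)$, the derivative of $\ell$ is a multiple of $\mathbf 1$. Since $\nabla^2g\,\mathbf 1=0$, the second derivatives of $g\circ\ell$ and $\ell_t$ agree in that direction. Minimality of $P$ therefore forces $\ker dF(P)=0$. Consequently $e=k-1$, and $F$ is a local homeomorphism at $P$.

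There is a point $Q\ne P$ in $X$ with $F(Q)=F(P)$. Otherwise, excision shows that $F$ induces a nonzero map
$$H_e(X;\mathbb Z_2)\to H_e(\mathbb R^e,\mathbb R^e\setminus\{F(P)\};\mathbb Z_2),$$
whereas this map factors through $H_e(\mathbb R^e;\mathbb Z_2)=0$.

The subspace $Q$ has an orthonormal basis with $x_a\in E_{j_a}$. Hence $\ell_t(Q)\le\sum_a\lambda_{j_a}=\ell_t(P)$. Equality would put each $x_a$ in the span of the $u_i$ with $i\le j_a$ and $\lambda_i=\lambda_{j_a}$, which gives $Q=P$ by (3.2). So $\ell_t(Q)<\ell_t(P)$. Together with $F(Q)=F(P)$, this makes every loss strictly smaller at $Q$, a contradiction.

Thus $e(J)\le k-2$ for every $\beta$. Both $\max_iy_i$ and $\nabla g(y)^Ty$ lie within $\beta^{-1}\log k$ of $g(y)$. Let $\beta\to\infty$ along a sequence on which $J$ is constant and both $t$ and the eigenbasis converge. The limit satisfies (3.1). ∎

For $k=2$, we get $J=\{1,\dots,r\}$ and $\mathrm{OPT}=\phi(t)$, which is the two-group theorem. For $k=3$, the only other possibility is to replace $u_r$ by $u_{r+1}$. The case $k=3$, $r=1$ is the analogue of a result of Yuan (1990) and Peng and Yuan (1997): under two quadratic constraints and suitable regularity, the Lagrangian Hessian at a global minimizer has at most one negative eigenvalue.

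### 3.2 Sharpness

**Theorem 3.2.** *Let $k\ge3$, and let $J\subset\{1,\dots,n\}$ have $r$ elements and excess $k-2$. There is an FPCA instance with $k$ groups for which every representation (3.1) uses the index set $J$.*

*Proof.* Let $\Theta=\operatorname{diag}(1,\dots,n)$, and let $P$ be the coordinate projector of $J$. The entries $Q_{ij}$ with $i\notin J$, $j\in J$ are local coordinates near $P$. Collect the $k-2$ of them with $i<j$ in a vector $w(Q)$.

Let $a_1,\dots,a_{k-2}$ be the standard basis of $\mathbb R^{k-2}$, and let $a_{k-1}=-\sum_{l\le k-2}a_l$. Define
$$q_l(Q)=\operatorname{Tr}(\Theta(Q-P))+a_l^Tw(Q)\quad(l<k),\qquad q_k(Q)=r-\operatorname{Tr}(PQ)-\rho.$$
To second order, $\operatorname{Tr}(\Theta(Q-P))=\sum_{i\notin J,j\in J}(i-j)Q_{ij}^2$. Its negative terms involve only $w$, while $\max_la_l^Tw\ge c\|w\|$ for some $c>0$. Hence $\max_{l<k}q_l>0$ on a punctured neighborhood of $P$. Also $q_k=\frac12\|Q-P\|_F^2-\rho$. For small $\rho>0$, therefore, $P$ is the only point at which all $q_l\le0$.

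Each $q_l$ has a negative minimum, because $q_k(P)<0$ and the others vanish at $P$ with nonzero gradient. Thus $\ell_l=1+q_l/|\min q_l|$ are reconstruction losses, with $\mathrm{OPT}=1$ and unique solution $P$.

In (3.1), the equation $\ell_t(P)=1$ forces $t_k=0$. Since $H(t)$ commutes with $P$, the terms involving $w$ cancel. So $H(t)$ is a positive multiple of $\Theta$ plus a multiple of $I$, and the index set is $J$. ∎

These instances have $\max\phi<\mathrm{OPT}$, since equality would give a representation of excess zero. The two-group identity therefore fails for three groups at every size $1\le r<n$. The convexity for three matrices invoked in the closing remarks of Shen et al. holds over $\mathbb C$, but not over $\mathbb R$. Tantipongpipat et al. (2019) had given a three-group relaxation gap at rank one.

### 3.3 Subspaces from sampled eigenvectors

Eigenvectors can change abruptly with $t$, so Theorem 3.1 does not justify a grid search on its own. The next theorem combines the eigenvectors from neighboring grid points.

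Let $A_1,\dots,A_k$ be symmetric matrices of order $n$ with $\|A_i\|_2\le1$, and let $1\le b\le n$. For $P,Q\in\mathbb G(b,n)$, say that $Q$ *$\delta$-dominates* $P$ if
$$\operatorname{Tr}(A_iQ)\le\operatorname{Tr}(A_iP)+\delta\quad\text{for all }i.$$
For $v\in T_h$, let $S_v$ be spanned by any choice of the lowest $\min(n,b+k-1)$ eigenvectors of $A(v)=\sum_i v_iA_i$. For a simplex $\sigma$ of the triangulation, let $S_\sigma$ be the sum of the spaces at its vertices. Then $\dim S_\sigma\le k(b+k-1)$.

**Theorem 3.3.** *Every $P\in\mathbb G(b,n)$ is $2(k+1)bh$-dominated by a projector contained in some $S_\sigma$.*

*Proof.* We may assume $n>b+k-1$. Put $f_i(Q)=\operatorname{Tr}(A_i(Q-P))$, $f_t=\sum_i t_if_i$ and $\omega=2bh$. Then $|f_s-f_t|\le\omega$ when $s,t$ lie in one simplex. Choose a vertex $v_\sigma$ of each simplex $\sigma$, and define
$$N_\sigma=\{Q:f_{v_\sigma}(Q)<(\dim\sigma+1)\omega\},\qquad N'_\sigma=\{Q\in N_\sigma:Q\subset S_\sigma\}.$$
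Both sets grow on passing from a face to a simplex containing it, and $P\in N_\sigma$.

*Claim.* If $B$ is a ball of dimension at most $k-1$, every map $(B,\partial B)\to(N_\sigma,N'_\sigma)$ can be deformed, through such maps, to a map into $N'_\sigma$.

Write $v=v_\sigma$, and let $\Pi$ project onto $S_v$. Since $B$ is contractible, the map has a continuous basis matrix $U(x)$. Rank-deficient matrices of size $(b+k-1)\times b$ have codimension $k>\dim B$. By smoothing and a generic translation, an arbitrarily small perturbation with columns in $S_v$ makes $\Pi U(x)$ have full rank for all $x$. This perturbation preserves membership in the open set $N_\sigma$ and containment in $S_\sigma$.

Now let $Q_\theta$ project onto the range of $(\Pi+e^{-\theta}(I-\Pi))U(x)$, for $0\le\theta\le\infty$. This deformation preserves containment in $S_\sigma$ and ends inside $S_v$. Its derivative is $\dot Q=\Pi Q+Q\Pi-2Q\Pi Q$. In the eigenbasis of $A(v)$,
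$$\frac{d}{d\theta}f_v(Q_\theta)=2\sum_{a\le b+k-1<c}(\lambda_a-\lambda_c)(Q_\theta)_{ac}^2\le0 .$$
The claim follows.

We next construct a continuous map $\Phi:\Delta\times[0,1]\to\mathbb G(b,n)$ with
$$\Phi(t,0)=P,\qquad \Phi(\sigma\times[0,1])\subset N_\sigma,\qquad\Phi(\sigma\times\{1\})\subset N'_\sigma .$$
Proceed by induction on $\dim\sigma$. The map is already given on the ball $B=(\sigma\times\{0\})\cup(\partial\sigma\times[0,1])$, and the claim applies to it. Identify $\sigma\times[0,1]$ with $B\times[0,1]$ so that $B$ corresponds to $B\times\{0\}$ and $\sigma\times\{1\}$ to the rest of the boundary. The deformation from the claim is then the required extension.

Set $Q(t)=\Phi(t,1)$, so that $f_t(Q(t))<(k+1)\omega$. Map $t$ to the Euclidean projection of $t+(f_i(Q(t)))_{i=1}^k$ onto $\Delta$. By Brouwer's theorem this map has a fixed point $t$. The optimality condition for the projection gives $\max_if_i(Q(t))=f_t(Q(t))$, so $Q(t)$ is the desired projector. ∎

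The last step is close to the use of continuous sections by Chandrasekaran et al. (2025). Our section need only lie in sublevel sets of the Lagrangian, and it always exists. Studying quadratic inequalities through topology over the multipliers goes back to Agrachev (see Agrachev and Lerario, 2012). Spans of sampled eigenvectors are a standard tool in eigenvalue optimization (Kangal et al., 2018).

## 4 Algorithm

We count real arithmetic operations. As in Shen et al., a symmetric eigendecomposition of order $n$ costs $O(n^3)$. A Gaussian sample has unit cost.

We first solve problems of small rank and bounded norm to additive accuracy. We then show that an arbitrary instance either can be rounded directly or reduces to problems of this kind.

### 4.1 Small rank and bounded norm

We use two published results.

**(F1)** (Aizenman et al., 2017, Theorem 2.) Let $V=(G+G^T)/\sqrt{2N}$, where $G$ is $N\times N$ with independent standard Gaussian entries. There is an absolute $C\ge1$ such that, for any symmetric $A$, the probability that $A+V$ has at least $j$ eigenvalues in a given interval of length $x$ is at most $(CNx)^j/j!$.

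**(F2)** (Renegar, 1992.) Feasibility of $p$ polynomial equations and inequalities of degree at most two in $d$ real unknowns can be decided in $(2p)^{O(d)}$ operations.

**Lemma 4.1.** *Let $\|A_i\|_2\le1$, $1\le b\le n$ and $0<\delta\le\frac12$. In $k^{O(k^2)}(b/\delta)^{O(k)}n^3$ expected operations, one can compute a list of $(kb/\delta)^{O(k)}$ projectors such that every $P\in\mathbb G(b,n)$ is $\delta$-dominated by one of them.*

*Proof.* Apply Theorem 3.3 with $h=\delta/(4(k+1)b)$, and compress the matrices to each $S_\sigma$. It remains to reach accuracy $\delta/2$ for matrices of order $N\le k(b+k-1)$, which we still call $A_i$.

*Creating gaps.* Set
$$\xi=\frac{\delta}{48N^2},\qquad g=\frac{\xi^2}{160kC^2N^2},\qquad B_i=A_i+\xi V,\qquad B(t)=\sum_i t_iB_i .$$
Accept $V$ if $\|V\|_2\le3N$ and, for every $t\in T_g$, no interval of length $3g$ contains $2k$ eigenvalues of $B(t)$. Otherwise draw it again.

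Since $\mathbb E\|V\|_F^2=N+1$, the first condition fails with probability at most $1/4$. When it holds, the spectra lie in $[-2,2]$. The second condition can then fail only if one of at most $5/g$ fixed intervals of length $4g$ contains $2k$ eigenvalues. By (F1), this has probability at most
$$(5k/g)^k(4CNg/\xi)^{2k}=2^{-k}\le1/4.$$
So at most two draws are expected. By Weyl's inequality, an accepted $V$ has the following property for every $s\in\Delta$: no interval of length $g$ contains $2k$ eigenvalues of $B(s)$.

*Locating a dominating projector.* Given $P$, apply Theorem 3.1 to the functions $Q\mapsto\operatorname{Tr}(B_i(Q-P))$. It gives $s\in\Delta$ and a projector $P^\circ$ of excess at most $k-2$ for $B(s)$, with $\operatorname{Tr}(B_iP^\circ)\le\operatorname{Tr}(B_iP)$ for all $i$.

The index set of $P^\circ$ contains all positions up to $b-k$ and none beyond $b+k$. Moving at most $2k$ further in each direction, we find $p\le b\le q$ with
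$$E_p(s)\subset P^\circ\subset E_q(s),\qquad q-p\le6k,$$
where each of $p,q$ is $0$, is $N$, or is followed by an eigenvalue gap of at least $g/(2k)$.

Put $g'=cg\delta/(bk)$ for a small absolute constant $c$, and choose $t\in T_{g'}$ with $\|s-t\|_1\le g'$. Let $\Pi_1,\Pi_2,\Pi_3$ be the spectral projectors of the three blocks cut at $p$ and $q$. By the Davis–Kahan theorem, $\|\Pi_l(s)-\Pi_l(t)\|_2=O(kg'/g)$. The orthogonal polar factor of $\sum_l\Pi_l(t)\Pi_l(s)$ is within $O(kg'/g)$ of $I$, and it carries each block at $s$ to the corresponding block at $t$.

This factor maps $P^\circ$ to a projector $P'$, changing each $\operatorname{Tr}(B_i\,\cdot)$ by at most $\delta/8$. Also $|\xi\operatorname{Tr}(V(P'-P))|\le6N^2\xi=\delta/8$. Hence $P'$ $\delta/4$-dominates $P$, and $E_p(t)\subset P'\subset E_q(t)$.

*Enumeration.* Run through all $t\in T_{g'}$, all $0\le p\le b\le q\le N$ with $q-p\le6k$, and all $y\in\frac\delta8\mathbb Z^k\cap[-2b,2b]^k$. Decide whether some rank-$b$ projector $Q$ between $E_p(t)$ and $E_q(t)$ satisfies $\operatorname{Tr}(A_iQ)\le y_i$ for all $i$. There are $O(k^2)$ unknowns and constraints, so (F2) costs $k^{O(k^2)}$.

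When the system is feasible, bisection on the unknowns finds a symmetric block within Frobenius distance $\delta/(16\sqrt{6k})$ of a solution. Round it to a nearest projector of rank $b-p$, add $E_p(t)$, and record the result. Its traces are at most $y_i+\delta/8$. The total error is at most $\delta/4+\delta/8+\delta/8=\delta/2$.

Each grid has $(kb/\delta)^{O(k)}$ points, which gives the stated bounds. ∎

### 4.2 Normalization

From here on we need only that $\ell_i\ge0$ on $\mathbb G(r,n)$. Let $0<\varepsilon\le\frac12$ and $\bar\ell=\frac1k\sum_i\ell_i$. One eigendecomposition minimizes $\bar\ell$. If the minimum is zero, its minimizer solves (2.1). Otherwise, scale the minimum to one and replace each $\ell_i$ by $(1-\varepsilon)\ell_i+\varepsilon\bar\ell$.

This replacement changes $\max_i\ell_i$ by a factor between $1-\varepsilon$ and $1$. The new losses satisfy $\varepsilon\bar\ell\le\ell_i\le k\bar\ell$. With $\kappa=k/\varepsilon\ge2k$, we therefore have
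$$1\le\mathrm{OPT}\le k,\qquad 0\le\ell_i\le\kappa\ell_t\quad\text{for all } i\text{ and }t\in\Delta.\tag{4.1}$$
Fix the parameters
$$D=\lceil\kappa^4\rceil,\quad\gamma=\frac1{2D^2},\quad\eta=\frac\gamma{\kappa^4},\quad L=D+\frac{2k}\gamma,\quad\Gamma=\kappa(2k+2\kappa^4L),$$
and let $T=T_{\eta/\kappa}$. By (4.1), every $s\in\Delta$ has a neighbor $t\in T$ with
$$|\ell_s-\ell_t|\le\eta\min(\ell_s,\ell_t)\quad\text{on }\mathbb G(r,n).\tag{4.2}$$
Call $t$ *clustered* if $D\le r\le n-D$ and $\lambda_{r+D}(H(t))-\lambda_{r-D+1}(H(t))\le1/D$.

### 4.3 Clustered eigenvalues

A cluster supplies many vectors with nearly equal losses. We use them to round a solution of the convex relaxation without raising its rank.

**Lemma 4.2.** *If some $t\in T$ is clustered, a projector in $\mathbb G(r,n)$ with all losses at most $\mathrm{OPT}+2\varepsilon$ can be computed in $\kappa^{O(k)}n^3$ operations.*

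*Proof.* For $v\in T$, let $P_v$ minimize $\ell_v$, so that $\ell_v(P_v)\le\mathrm{OPT}$. The minimax theorem and (4.2) give
$$\min_{X\in\operatorname{conv}\{P_v\}}\max_i\ell_i(X)=\max_{s\in\Delta}\min_{v\in T}\ell_s(P_v)\le(1+\eta)\mathrm{OPT}.$$
This is a matrix game with entries in $[0,\kappa k]$. Multiplicative weights solves it to accuracy $\varepsilon/2$ in time polynomial in $|T|$ and $\kappa$ (Freund and Schapire, 1999). We obtain $0\preceq X\preceq I$ with trace $r$ and all losses at most $\mathrm{OPT}+\varepsilon$.

As in Samadi et al. (2018), we make most eigenvalues of $X$ integral. While at least $k+2$ are fractional, move $k+2$ of them in a direction preserving the trace and the $k$ losses, until one reaches $0$ or $1$.

This leaves $q\le k+1$ fractional eigenvalues $\xi_j$, with eigenvectors $f_j$ ordered by increasing $f_j^TH(t)f_j$. Their sum $\nu$ is an integer. Let $X_1$ and $X_0$ be the eigenspaces of $X$ for $1$ and $0$. The projector $Q=X_1+\sum_{j\le\nu}f_jf_j^T$ has rank $r$ and satisfies $\ell_t(Q)\le\ell_t(X)\le k+1$.

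Put $d=D-(k+1)^2\ge3k^2\kappa^2$. A dimension count gives orthonormal vectors
$$x_1,\dots,x_d\in X_1\cap E_{r-D}(t)^\perp,\qquad y_1,\dots,y_d\in X_0\cap E_{r+D}(t),$$
all orthogonal to every $H_if_j$. Write $\alpha_{ia}=x_a^TH_ix_a$ and $\beta_{ia}=y_a^TH_iy_a$, with $a$ read modulo $d$.

Exchanging any of the $x$'s in $Q$ for equally many $y$'s raises $\ell_t$ by at most $d/D\le1$. By (4.1), every loss stays in $[0,\kappa(k+2)]$. Fix $i$ and a shift $c$. Compare exchanging the pairs with $\beta_{i,a+c}>\alpha_{ia}$ and exchanging the remaining pairs. The difference of the resulting losses gives
$$\sum_{a=1}^d|\beta_{i,a+c}-\alpha_{ia}|\le\kappa(k+2).\tag{4.3}$$

For two shifts $c,c'$, let $z_j=y_{j+c'}$ if $j\le\nu$, and $z_j=x_{j+c}$ if $\nu<j\le q$. Define
$$w_j=\sqrt{\xi_j}\,f_j+\sqrt{1-\xi_j}\,z_j,\qquad Q_{c,c'}=X_1-\sum_{j>\nu}z_jz_j^T+\sum_{j\le q}w_jw_j^T .$$
This is a projector of rank $r$. Since $z_j^TH_if_j=0$,
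$$\ell_i(Q_{c,c'})-\ell_i(X)=\sum_{j\le\nu}(1-\xi_j)\beta_{i,j+c'}-\sum_{j>\nu}\xi_j\alpha_{i,j+c}.$$
The two families of coefficients have the same sum, at most $k+1$. So the right side is a nonnegative combination of differences $\beta-\alpha$, with weights independent of the shifts and of total at most $k+1$.

Average its absolute value over $c,c'$, use (4.3), and sum over $i$. The result is at most $k(k+1)(k+2)\kappa/d\le\varepsilon$. One of the $d^2$ pairs of shifts therefore works. ∎

### 4.4 Separated eigenvalues

Suppose no point of $T$ is clustered. For each $t\in T$, choose $p$ with $|p-r|\le D$ such that
$$p\in\{0,n\}\quad\text{or}\quad\lambda_{p+1}(H(t))-\lambda_p(H(t))\ge\gamma .$$
Put $\Pi=E_p(t)$ and $\mu=\lambda_r(H(t))$. Let $\Pi_{\rm lo}$ and $\Pi_{\rm hi}$ be the spectral projectors of $H(t)$ for $\lambda<\mu-\kappa^4$ and $\lambda\le\mu+\kappa^4$, respectively. Split the band between them into
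$$F_-=\Pi(\Pi_{\rm hi}-\Pi_{\rm lo}),\qquad F_+=(I-\Pi)(\Pi_{\rm hi}-\Pi_{\rm lo}).$$

The next lemma says that it suffices to remove a few directions below the gap and add a few above it. This viewpoint, and the use of the exterior power in the proof, are borrowed from the particle–hole description of fermions.

**Lemma 4.3.** *For some $t\in T$ there are projectors $R_\pm\subset F_\pm$ of rank at most $L$ such that*
$$Q=\Pi_{\rm lo}+F_--R_-+R_+\tag{4.4}$$
*has rank $r$, $\ell_t(Q)\le2k$, and $\max_i\ell_i(Q)\le(1+O(\varepsilon))\mathrm{OPT}$.*

*Proof.* By Theorem 3.1, some optimal $P$ commutes with $H(s)$ and has $\ell_s(P)=\mathrm{OPT}$. Choose $t$ as in (4.2).

For a symmetric $H$, define an operator on $\bigwedge^r\mathbb R^n$ by
$$\widehat H(w_1\wedge\dots\wedge w_r)=\sum_jw_1\wedge\dots\wedge Hw_j\wedge\dots\wedge w_r .$$
If $v$ is the wedge of an orthonormal basis of $Q$, then $v^T\widehat Hv=\operatorname{Tr}(HQ)$. Wedges of eigenvectors of $H$ form an eigenbasis of $\widehat H$. Hence $\widehat H\succeq0$ exactly when $\operatorname{Tr}(HQ)\ge0$ on $\mathbb G(r,n)$. Thus (4.1) and (4.2) yield
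$$0\preceq\widehat H_i\preceq\kappa\widehat H(s),\qquad-\eta\widehat H(t)\preceq\widehat H(t)-\widehat H(s)\preceq\eta\widehat H(t).\tag{4.5}$$
The unit wedge $u$ of $P$ satisfies $\widehat H(s)u=\mathrm{OPT}\,u$.

*Step 1: splitting at the gap.* The principal angles between $P$ and $\Pi$ give an orthonormal basis of $P$ whose vectors lie in $\Pi$, lie in $\Pi^\perp$, or have the form
$$w_j=\cos\theta_j\,x_j+\sin\theta_j\,y_j,\qquad x_j\in\Pi,\quad y_j\in\Pi^\perp,\quad0<\theta_j<\pi/2.$$
The $x_j$, the $y_j$ and the other basis vectors are orthonormal. For these mixed vectors, put
$$a_j=\cos\theta_j\sin\theta_j,\qquad g_j=y_j^TH(t)y_j-x_j^TH(t)x_j\ge\gamma,\qquad Z=\sum_jg_ja_j^2 .$$
If $p\in\{0,n\}$, there are no mixed vectors and $Z=0$.

Let $u^{(j)}$ be $u$ with $w_j$ replaced by $-\sin\theta_j\,x_j+\cos\theta_j\,y_j$, and let $\zeta=\sum_ja_ju^{(j)}$. Then $\zeta\perp u$, and $x_j^TH(t)y_j=0$. Therefore
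$$u^T\widehat H(s)\zeta=0,\qquad u^T\widehat H(t)\zeta=Z.$$
Distinct $u^{(j)}$ differ in two factors, so $\widehat H(t)$ has no cross terms between them. Consequently
$$\zeta^T\widehat H(t)\zeta=\sum_ja_j^2\big(\ell_t(P)+g_j\cos2\theta_j\big)\le Z\big(1+\ell_t(P)/\gamma\big).$$
By (4.5) and Cauchy–Schwarz, $Z^2\le\eta^2\ell_t(P)\,\zeta^T\widehat H(t)\zeta$. Since $\ell_t(P)\le(1+\eta)k$, we get
$$\sum_j a_j^2\le Z/\gamma\le6k^2\eta^2/\gamma^2\le\kappa^{-3}.$$

Replace each mixed $w_j$ by the nearer of $x_j,y_j$. The resulting projector $P_1$ commutes with $\Pi$. As $\min(\cos^2\theta_j,\sin^2\theta_j)\le2a_j^2$,
$$\|P_1-P\|_F^2\le4\kappa^{-3},\qquad\ell_t(P_1)\le\ell_t(P)+2Z\le2k.$$

*Step 2: restricting to the band.* In the eigenbasis of $H(t)$, every $R\in\mathbb G(r,n)$ satisfies
$$\sum_{j\le r}(\mu-\lambda_j)(1-R_{jj})+\sum_{j>r}(\lambda_j-\mu)R_{jj}=\ell_t(R)-\phi(t)\le\ell_t(R).\tag{4.6}$$
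All terms on the left are nonnegative. Hence $\operatorname{Tr}((I-\Pi_{\rm hi})P_1)\le2k/\kappa^4\le\kappa^{-3}<1$.

Let $P_2$ be the image of the subspace $P_1$ under $\Pi_{\rm hi}$. It has rank $r$. The principal-angle description, now taken relative to $\Pi_{\rm hi}$, shows that
$$\|P_2-P_1\|_F^2\le2\kappa^{-3},\qquad\ell_t(P_2)\le\ell_t(P_1).$$
Similarly, (4.6) gives $\operatorname{Tr}(\Pi_{\rm lo}(I-P_2))\le\kappa^{-3}$. Let $Q$ be the projector with kernel $(I-\Pi_{\rm lo})\ker P_2$. The same argument for complements gives
$$\|Q-P_2\|_F^2\le2\kappa^{-3},\qquad\ell_t(Q)\le\ell_t(P_2).$$
Both operations preserve invariance under $\Pi$, and $\Pi_{\rm lo}\subset Q\subset\Pi_{\rm hi}$. So $Q$ has the form (4.4).

*Step 3: the ranks.* The ranks of $R_-$ and $R_+$ are at most $b_-=\dim(\Pi\cap Q^\perp)$ and $b_+=\dim(\Pi^\perp\cap Q)$. We have $|b_+-b_-|=|r-p|\le D$. Exchanging $\min(b_-,b_+)$ vectors across the gap lowers $\ell_t$ by at least $\gamma$ per vector. Since $\ell_t\ge0$, it follows that $\min(b_-,b_+)\le2k/\gamma$. Thus $b_\pm\le L$.

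*Step 4: the individual losses.* Steps 1 and 2, together with (4.2), give
$$\|Q-P\|_F^2=O(\kappa^{-3}),\qquad\ell_s(Q)\le\mathrm{OPT}+O(\kappa^{-3}).$$
Choose the sign of the unit wedge $v$ of $Q$ so that $u^Tv\ge0$. This inner product is the product of the principal cosines, so $u^Tv\ge1-\frac12\|P-Q\|_F^2$. Since $u$ is an eigenvector of $\widehat H(s)$,
$$(v-u)^T\widehat H(s)(v-u)=\ell_s(Q)-\mathrm{OPT}+2\,\mathrm{OPT}\,(1-u^Tv)=O(k\kappa^{-3}).$$
By (4.5) and the triangle inequality,
$$\sqrt{\ell_i(Q)}\le\sqrt{\ell_i(P)}+\|\widehat H_i^{1/2}(v-u)\|\le\sqrt{\mathrm{OPT}}+O(\sqrt k/\kappa).$$
The last term is $O(\varepsilon)$ and $\mathrm{OPT}\ge1$, which finishes the proof. ∎

### 4.5 The solver

**Algorithm 1.** *Input:* $H_1,\dots,H_k$, rank $r$, tolerance $\varepsilon$. *Output:* a projector of rank $r$.

1. Normalize as in Section 4.2, and diagonalize $H(t)$ for every $t\in T$.
2. If some $t$ is clustered, return the projector from Lemma 4.2.
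3. For each $t\in T$ and each sign, start a list with the projectors $0$ and $F_\pm$. If $F_\pm\ne0$, let $K_i$ be the compression of $H_i$ to $F_\pm$, and set
$$A_i=\pm\big(K_i-\lambda_1(K_i)I\big)/\Gamma.$$
If all $\|A_i\|_2\le1$, add the lists from Lemma 4.1 for $\delta=\varepsilon/\Gamma$ and every rank $1\le b\le\min(L,\dim F_\pm)$.
4. For each $t$, form all rank-$r$ projectors (4.4) with $R_\pm$ from the two lists. Return one whose maximal loss is smallest.

**Theorem 4.1.** *For every $k\ge2$, $1\le r<n$ and $0<\varepsilon\le\frac12$, Algorithm 1, run with tolerance a small constant multiple of $\varepsilon$, returns $Q\in\mathbb G(r,n)$ with*
$$\max_i\ell_i(Q)\le(1+\varepsilon)\,\mathrm{OPT}.$$
*Its expected cost, including the formation of the $H_i$, is $O(mn^2)+k^{O(k^2)}\varepsilon^{-O(k)}n^3$.*

*Proof.* Lemma 4.2 covers step 2. Otherwise, take $t$ and $R_\pm$ from Lemma 4.3, and consider either sign. If $R_\pm$ equals $0$ or $F_\pm$, it is on the list.

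If not, vary $R_\pm$ over all projectors of its rank in $F_\pm$, keeping the other projector fixed. The band has width at most $2\kappa^4$, so $\ell_t$ stays at most $2k+2\kappa^4L$. By (4.1), each $\ell_i$ stays in $[0,\Gamma]$. Two of these choices differ only by exchanging a lowest eigenvector of $K_i$ for a highest one. Hence the spectrum of $K_i$ has width at most $\Gamma$, and $\|A_i\|_2\le1$.

Lemma 4.1 now supplies a replacement for $R_\pm$, of the same rank, that increases each loss by at most $\Gamma\delta=\varepsilon$. The losses are additive in (4.4). So step 4 achieves $(1+O(\varepsilon))\mathrm{OPT}$, and the same holds for the original losses. Rescaling $\varepsilon$ gives the stated guarantee.

Finally, $D,L,\Gamma$ and $1/\eta$ are all $\kappa^{O(1)}$. There are $\kappa^{O(k)}$ grid points, calls to Lemma 4.1, and candidates. Each call costs $k^{O(k^2)}\kappa^{O(k)}n^3$ in expectation, and $\kappa=k/\varepsilon$. ∎

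Two remarks are in order.

1. Randomness affects the running time, but the guarantee holds on every run.
2. Only the trace form and nonnegativity of the losses were used. The theorem therefore also covers the reconstruction errors $\|M_i(I-P)\|_F^2$ of Song et al. (2024). For that objective it removes the exponential dependence on both $r$ and $1/\varepsilon$.

## 5 Dependence on the tolerance

The two-group solver is polylogarithmic in its tolerance. We show that this feature is unlikely to extend to all $k$ with a fixed exponent of $n$. Encoding choices by points in convex position, as we do below, is a familiar device (compare Knauer et al., 2015).

**Theorem 5.1.** *Suppose FPCA with $r=1$ and rational covariance matrices can be approximated within $1+\varepsilon$ in $f(k)\operatorname{poly}(\text{input length},\log(1/\varepsilon))$ bit operations, for a computable $f$. Then FPT = W[1].*

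*Proof.* We reduce from the W[1]-hard Multicolored Clique problem: given a graph on $N$ vertices split into $d\ge2$ classes, decide whether some clique meets every class. Label the vertices $1/N,\dots,N/N$. Let $\alpha_a(e)$ be the label of the endpoint of edge $e$ in class $a$.

Use variables $x_0,z_1,\dots,z_d$, and one variable $x_e$ for each edge between different classes. For every ordered pair of distinct classes $a,b$, take the three forms
$$\sum_ex_e^2-x_0^2,\qquad\sum_e\alpha_a(e)x_e^2-z_ax_0,\qquad\sum_e\alpha_a(e)^2x_e^2-z_a^2,$$
with sums over the edges between $a$ and $b$. Each form has norm at most one. For each form $q$, add two variables $y_{q,\pm}$ and two functions
$$\ell_{q,\pm}=1\pm q-y_{q,\pm}^2+2y_{q,\mp}^2.$$
These have minimum zero on the unit sphere, so they define an FPCA instance with $k=6d(d-1)$. A clique gives a common nonzero root of the forms, and hence $\mathrm{OPT}\le1$.

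Conversely, let $\varepsilon=1/(2000d^4N^4)$, and suppose a unit vector has all losses at most $1+\varepsilon$. Adding paired losses gives $y_{q,+}^2+y_{q,-}^2\le2\varepsilon$, and then $|q|\le3\varepsilon$. The first and third forms imply $1-k\varepsilon\le d^2(x_0^2+6\varepsilon)$, so $x_0^2\ge1/(4d^2)$. Combining the three forms gives
$$\sum_ex_e^2(\alpha_a(e)x_0-z_a)^2\le6\varepsilon .$$
For each pair of classes, select an edge with the largest $x_e^2$. It has $x_e^2\ge x_0^2/(2N^2)$, and thus $|\alpha_a(e)-z_a/x_0|<1/(2N)$ at both endpoints. The selected edges therefore use a single vertex in each class and form a clique.

The assumed algorithm would decide Multicolored Clique in fixed-parameter time. ∎

## 6 Concluding remarks

Hidden convexity of real FPCA can fail as soon as there are three groups, but the eigenvector structure persists. Each group beyond the second permits exactly one more unit of excess in the eigenvector positions. This structure leads to a relative-error solver that is cubic in the dimension for every fixed number of groups and every rank.

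Algorithm 1 is a complexity result. Its grids are very fine, and we have neither tested it numerically nor analyzed it in floating-point arithmetic. For two groups, the solver of Shen et al. remains preferable. We do not know the best exponent of $1/\varepsilon$, or whether three groups admit a cubic-time solver that is polylogarithmic in $1/\varepsilon$.
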